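# Rank Aware Pursuits and the Square-Root Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what the rank of a jointly sparse matrix is worth when the dictionary is not random but only known to have coherence $\mu$. For real matrices of rank $r$ with $k$ nonzero rows in general position, we show that RA-OMP and RA-ORMP succeed when $k+k/r-1<1/\mu$. The condition is sharp whenever $r$ is odd or $k$ is even, and for every $r<k$ both algorithms can fail at $k=1/\mu$, even on a full spark dictionary. This barrier is due to the selection rule. A pursuit that accumulates its scores recovers the matrix for all $k\le\sqrt r/(5\mu)$ in every dictionary of spark greater than $2k$. With no spark assumption it finds an exact representation on fewer than $2k$ atoms. For the latter task, replacing $\sqrt r$ by $r^{1/2+\epsilon}$ is NP-hard under randomized reductions.

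**Index Terms**

Multiple measurement vectors, greedy algorithm, coherence, rank, square-root bottleneck.

## I. Introduction

Orthogonal Matching Pursuit (OMP) has two classical guarantees for recovering a $k$-sparse $\mathbf x\in\mathbb R^n$ from $\mathbf y=\Phi\mathbf x\in\mathbb R^m$. If $\Phi$ is Gaussian, then $m\gtrsim k\log n$ suffices with high probability [1]. If $\Phi$ has coherence $\mu$, then $2k-1<1/\mu$ suffices for every $\mathbf x$ [2]. The second condition can be checked on a given dictionary. However, $\mu\gtrsim m^{-1/2}$ once $n\ge 2m$, so it confines $k$ to order $\sqrt m$. This is the square-root bottleneck.

In the multiple measurement vector (MMV) problem one observes $\mathbf Y=\Phi\mathbf X$, where $\mathbf X$ has $k$ nonzero rows and rank $r$. Blanchard and Davies [3] determined how the first guarantee benefits from the rank: if the rows are in general position, rank aware pursuits need only $m\gtrsim k(1+r^{-1}\log n)$. We ask the same question of the second guarantee. The answer has three parts.

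1. The existing pursuits gain at most a factor of two. Their threshold is $k(1+1/r)<1+1/\mu$, with a parity exception in the converse, and extra iterations do not help (Theorems 3 and 4).
2. A different selection step gains a factor of order $\sqrt r$. It works for $k\le\sqrt r/(5\mu)$, with no randomness in the dictionary, the signal or the algorithm (Theorem 8).
3. The exponent $1/2$ cannot be improved by an efficient algorithm for finding sparse representations, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 11).

In particular, on a full spark dictionary with $\mu\le m^{-1/2}$, the sparsity that can be certified rises from order $\sqrt m$ to order $\sqrt{rm}$.

## II. Notation and Problem Formulation

The columns $\varphi_i$ of $\Phi\in\mathbb R^{m\times n}$, called atoms, have unit norm, and $\mu>0$ is a bound on $|\varphi_i^T\varphi_l|$ for $i\neq l$. The spark of $\Phi$ is the least size of a dependent set of atoms. Full spark means that it equals $m+1$.

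We write $\Phi_\Omega$ for a column submatrix, $\mathbf X_{T,:}$ for a row submatrix, and $\mathbf P_\Omega^\perp$ for the projector onto $\operatorname{range}(\Phi_\Omega)^\perp$. An orthonormal basis of $\operatorname{range}(\mathbf R)$ is denoted by $\operatorname{ortho}(\mathbf R)$.

The unknown $\mathbf X\in\mathbb R^{n\times r}$ has rank $r$. Its nonzero rows are indexed by $\Lambda=\operatorname{supp}(\mathbf X)$, with $|\Lambda|=k$. As in [3], $\mathbf X$ is in *general position* if any $r$ of these rows are independent. No bound on their sizes or conditioning is implied. For arbitrary $\mathbf X$ put

$$\kappa(\mathbf X)=\max_{\emptyset\ne T\subseteq\Lambda}\frac{|T|}{\operatorname{rank}(\mathbf X_{T,:})}.$$

General position gives $\kappa(\mathbf X)=k/r$. In all cases $\kappa(\mathbf X)\le k-r+1$, because $|T|-\operatorname{rank}(\mathbf X_{T,:})\le k-r$.

## III. Greedy MMV Algorithms

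Simultaneous OMP succeeds when $2k-1<1/\mu$ [4], but its worst case does not improve with the rank [5]. MUSIC needs no incoherence, but it needs $r=k$ [6]. Intermediate ranks are addressed by RA-OMP and RA-ORMP, due to Davies and Eldar [5], and by applying MUSIC once $k-r$ correct atoms are known [7], [8].

The closest deterministic results use restricted isometry constants or their local variants [7], [9], [10], and [10] also uses a coherence of the projected atoms. For $\mathbf X$ in general position, Kim, Wang, Nguyen and Shim [9] prove that RA-ORMP succeeds if

$$\delta_{k+1}<\frac{\sqrt r}{\sqrt{k+r/4}+\sqrt{r/4}}.$$

Certifying this through $\delta_{k+1}\le k\mu$ requires $k\mu<0.62$. Lemma 2 of [3] and Gershgorin's theorem give a correct first selection when $k+k/\sqrt r-1<1/\mu$. Both routes stop short of $k=1/\mu$, where coherence no longer prevents $k+1$ atoms from being dependent. Known ways past the bottleneck include random signal models [11], [12] and specially constructed matrices [13]. We know of no earlier worst case guarantee, for general incoherent dictionaries and $r\ll k$, in which the admissible $k\mu$ grows with $r$.

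Algorithm 1 lists the two existing pursuits together with a third, which we call Rank Aware Cumulative Pursuit (RA-CP). In RA-CP each atom earns credit at a rate equal to the excess of its score over $\mu\sqrt r$, and it is selected when its credit reaches one. This is a deterministic substitute for sampling in proportion to the excess. Randomized selection in OMP was used, for a different purpose, in [14].

---

**Algorithm 1** RA-OMP / RA-ORMP / RA-CP

Start from $\Omega=\emptyset$ and $\mathbf c=\mathbf 0\in\mathbb R^n$. While the stopping criterion is not met:

1. Compute $\mathbf U=\operatorname{ortho}(\mathbf P_\Omega^\perp\mathbf Y)$ and $\sigma_i=\|\mathbf U^T\varphi_i\|_2^2$.
2. Select an index $i^*$.
   - RA-OMP: maximize the score $\sigma_i$.
   - RA-ORMP: maximize the score $\sigma_i/\|\mathbf P_\Omega^\perp\varphi_i\|_2^2$, with $0/0=0$.
   - RA-CP: put $w_i=\max\{\sigma_i-\mu\sqrt r,0\}$, and abort if $\mathbf w=\mathbf 0$. Let $i^*$ minimize $(1-c_i)/w_i$ over $w_i>0$, and let $\Delta$ be the minimum. Update $\mathbf c\leftarrow\mathbf c+\Delta\mathbf w$.
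3. Update $\Omega\leftarrow\Omega\cup\{i^*\}$.

---

RA-OMP and RA-ORMP stop when the residual $\mathbf P_\Omega^\perp\mathbf Y$ vanishes, and return the representation of $\mathbf Y$ on $\Omega$. RA-CP stops by the augmented MUSIC test of [7], [8]. Let

$$\Gamma=\{i:\varphi_i\in\operatorname{range}[\mathbf Y,\Phi_\Omega]\}.$$

If $\operatorname{range}(\mathbf Y)\subseteq\operatorname{range}(\Phi_\Gamma)$, it returns the representation of $\mathbf Y$ on a maximal independent subset of $\Gamma$. RA-CP does not need to know $k$, and an iteration costs $O(mnr)$ arithmetic operations.

## IV. Sparse MMV Recovery by RA-OMP and RA-ORMP

We begin with a single selection. The vectors in the following lemma need not have equal norms, which lets it serve both algorithms.

**Lemma 1.** *Let $\psi_0,\dots,\psi_s$ be real vectors whose Gram matrix differs from the identity by at most $\nu$ in every entry. Let $\mathbf U$ be an orthonormal basis of a subspace of $\operatorname{span}(\psi_1,\dots,\psi_s)$ of dimension $q\ge1$. If $s\nu<q/(q+1)$, then*

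$$\|\mathbf U^T\psi_0\|_2<\max_{1\le i\le s}\|\mathbf U^T\psi_i\|_2 .$$

*Proof:* Increase $\nu$ until $a:=s\nu=q/(q+1)$, so that the entrywise bounds become strict. Write $\Psi=[\psi_1,\dots,\psi_s]$, $\mathbf G=\Psi^T\Psi=\mathbf I-\mathbf F$ and $\mathbf g=\Psi^T\psi_0$. Since $\|\mathbf F\|_F\le a<1$, the matrix $\mathbf G$ is positive definite.

If $q=1$, then $\mathbf U=\Psi\mathbf x$ and $a=1/2$. The usual estimate gives $|\mathbf g^T\mathbf x|<\frac12\|\mathbf x\|_\infty\le\|\mathbf G\mathbf x\|_\infty$, as required.

Now let $q\ge2$, so that $a\ge2/3$. Put $\tau=\|\mathbf U^T\psi_0\|_2^2$ and $t=s\tau$, and suppose that the conclusion fails. Then $\mathbf M=\Psi^T\mathbf U\mathbf U^T\Psi$ satisfies

$$|M_{il}|\le\tau,\qquad \mathbf 0\preceq\mathbf M\preceq\mathbf G,\qquad \operatorname{tr}(\mathbf G^{-1}\mathbf M)=q.$$

We have $\mathbf G^{-1}=\mathbf I+\mathbf F+\mathbf F\mathbf G^{-1}\mathbf F$, and $\operatorname{tr}(\mathbf F\mathbf G^{-1}\mathbf F\mathbf M)\le\operatorname{tr}(\mathbf F^2)\le a^2$ because $\mathbf M\preceq\mathbf G$. Hence

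$$q\le t+\operatorname{tr}(\mathbf F\mathbf M)+a^2. \tag{1}$$

Let $f=\max\{\lambda_{\max}(\mathbf F),0\}\in[0,a]$. As $\tau\le\mathbf g^T\mathbf G^{-1}\mathbf g$, we also have

$$t<\frac{a^2}{1-f}. \tag{2}$$

To bound $\operatorname{tr}(\mathbf F\mathbf M)$, let $\mathbf v$ be a unit leading eigenvector of $\mathbf F$ and set $\mathbf z=f\mathbf v/(\nu\sqrt s)$. The eigenvalue equation gives $\|\mathbf z\|_\infty\le1$. The two inequalities $(\nu\mp F_{il})(\tau\pm M_{il})\ge0$ say that $\nu\tau-F_{il}M_{il}\ge|\nu M_{il}-\tau F_{il}|$. Therefore

$$F_{il}M_{il}\le\nu\tau+z_iz_l(\nu M_{il}-\tau F_{il}).$$

Sum over $i$ and $l$, using $\mathbf z^T\mathbf F\mathbf z=f\|\mathbf z\|_2^2$ and $\mathbf z^T\mathbf M\mathbf z\le(1-f)\|\mathbf z\|_2^2$. This yields

$$\operatorname{tr}(\mathbf F\mathbf M)\le at+\frac{f^2(1-f)}{a}-\frac{tf^3}{a^2}. \tag{3}$$

When (3) is inserted in (1), the coefficient of $t$ is $1+a-f^3/a^2>0$. So (2) gives

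$$q<h(f):=\frac{a^2+a^3-f^3}{1-f}+a^2+\frac{f^2(1-f)}{a}.$$

Since $h(a)=a/(1-a)=q$, it remains to show that $h(f)\le h(a)$. With $\Sigma=a^2+af+f^2$,

$$h(a)-h(f)=\frac{a-f}{1-f}\left[\Big(\frac{a^2}{1-a}-\Sigma\Big)+\frac{(1-f)(a+f-\Sigma)}{a}\right].$$

As $\Sigma\le3a^2$, the first term in the bracket is at least $a^2(3a-2)/(1-a)\ge3a-2$. As $\Sigma\le\frac32a(a+f)$, we have $a+f-\Sigma\ge-a(3a-2)$, so the second term is at least $-(3a-2)$. The bracket is thus nonnegative, a contradiction. □

We also need the effect of projection on the Gram matrix. Estimates of this kind appear in [15].

**Lemma 2.** *Let $|\Omega|=j<1/\mu$ and $\nu_j=(1+1/\mu-j)^{-1}$. Each of the families*

$$\left\{\frac{\mathbf P_\Omega^\perp\varphi_i}{\sqrt{1+\mu}}\right\}_{i\notin\Omega},\qquad \left\{\sqrt{1-\nu_j}\,\frac{\mathbf P_\Omega^\perp\varphi_i}{\|\mathbf P_\Omega^\perp\varphi_i\|_2}\right\}_{i\notin\Omega}$$

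*has a Gram matrix within $\nu_j$ of the identity in every entry.*

*Proof:* For the first family this is clear when $j=0$. Projecting out a further vector $p$ replaces $G_{il}$ by $G_{il}-G_{ip}G_{pl}/G_{pp}$. The deviation becomes at most $\nu_j+\nu_j^2/(1-\nu_j)=\nu_{j+1}$. The second family is obtained by shrinking each vector of the first to squared norm $1-\nu_j$. □

These lemmas give the recovery condition.

**Theorem 3 (RA-OMP and RA-ORMP recovery).** *If $k+\kappa(\mathbf X)-1<1/\mu$, then RA-OMP and RA-ORMP recover $\mathbf X$ in $k$ iterations. In particular, they recover every $\mathbf X$ in general position when*

$$k+\frac kr-1<\frac1\mu. \tag{4}$$

*Proof:* Suppose that $\Omega\subset\Lambda$ and $|\Omega|=j<k$. Put $T=\Lambda\setminus\Omega$, $s=k-j$ and $q=\operatorname{rank}(\mathbf X_{T,:})$. The hypothesis gives $s+s/q<1+1/\mu-j$, that is, $s\nu_j<q/(q+1)$.

By Lemma 2, $\mathbf P_\Omega^\perp\Phi_T$ is injective, so the residual $\mathbf P_\Omega^\perp\Phi_T\mathbf X_{T,:}$ has rank $q$. Apply Lemma 1 to the vectors indexed by $T$ and to any one vector indexed outside $\Lambda$. Use the first family of Lemma 2 for RA-OMP and the second for RA-ORMP. In both cases the next index lies in $T$. After $k$ steps $\Omega=\Lambda$, and $\Phi_\Lambda$ is injective. □

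For $r=1$, (4) is the condition of [2]. For $r=k$ it reads $k<1/\mu$, which is sharp: the $k+1$ vertices of a regular simplex in $\mathbb R^k$ have coherence $1/k$, and any $k$ of them represent any $\mathbf Y$. The next result treats $r<k$, using dictionaries in which the sparse solution is unique.

**Theorem 4 (Failure with any number of iterations).** *Let $1\le r<k$. Assume either that $\mu\ge1/k$, or that $k+k/r-1>1/\mu$ with $r$ odd or $k$ even. For every sufficiently large $N$ there are a full spark dictionary of coherence at most $\mu$, with $n=k+N$ and $m=n-1$, and an $\mathbf X$ in general position, for which the first $N$ selections of RA-OMP and of RA-ORMP are all wrong. Neither algorithm returns $\mathbf X$.*

*Proof:* We may assume that $\mu\le1/k$. Set $\epsilon^2=(1-(k-1)\mu)/k$, so that $\mu^2/\epsilon^2\le1$. We take $\mathbf X_{\Lambda,:}=[\mathbf 1,\mathbf V]$, where $\mathbf V$ has $r-1$ orthonormal columns orthogonal to $\mathbf 1$. We first choose $\mathbf V$ so that $\mathbf X$ is in general position and

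$$\beta:=(1+\mu)\max_i\|\mathbf V_{i,:}\|_2^2+\epsilon^2<\mu^2/\epsilon^2. \tag{5}$$

If $\mu=1/k$, any choice in general position works. Indeed, no coordinate vector lies in $\operatorname{range}[\mathbf 1,\mathbf V]$, so $\|\mathbf V_{i,:}\|_2^2<1-1/k$ and $\beta<1=\mu^2/\epsilon^2$.

Otherwise take the discrete sines and cosines of frequencies $1,\dots,\lfloor(r-1)/2\rfloor$, and add the alternating vector if $r$ is even. Every row then has squared norm $(r-1)/k$, and (5) becomes

$$\big(r(1+\mu)-k\mu\big)(1+\mu-k\mu)<k^2\mu^2 .$$

This is equivalent to $k+k/r-1>1/\mu$. A small perturbation of $\mathbf V$, followed by orthonormalization against $\mathbf 1$, gives general position and preserves (5).

Fix $\tau\in(\beta,\mu^2/\epsilon^2)$, and let $\mathbf u\in\mathbb R^N$ be the unit vector with $u_l\propto(1-\tau)^{l/2}$. In $\mathbf 1^\perp\oplus\mathbb R^N$ define the correct and the wrong atoms to be

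$$\big(\sqrt{1+\mu}\,(\mathbf e_i-\mathbf 1/k),\ \epsilon\mathbf u\big)\quad(i\le k),\qquad(\mathbf 0,\mathbf e_l)\quad(l\le N).$$

All have unit norm, and distinct correct atoms have inner product $-\mu$. Since $u_1^2\to\tau$, for large $N$ we have $\epsilon u_l\le\mu$ for all $l$. The kernel of the dictionary is spanned by $(\mathbf 1,-k\epsilon\mathbf u)$, which has no zero entry, so the spark is full.

Suppose that the first $j<N$ wrong atoms have been selected. Let $\mathbf u'$ be $\mathbf u$ with its first $j$ entries set to zero, and put $\omega=\|\mathbf u'\|_2^2$. The residual has range $\operatorname{range}(\mathbf V)\oplus\operatorname{span}(\mathbf u')$. Under either rule the best wrong atom is number $j+1$, with score $u_{j+1}^2/\omega\ge\tau$. A correct atom scores at most

$$\frac{\beta-\epsilon^2(1-\omega)}{1-\epsilon^2(1-\omega)}\le\beta<\tau.$$

So all $N$ wrong atoms are selected first. The selected atoms are always independent, so at most $k-1$ correct ones can follow. □

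## V. Sparse MMV Recovery by Cumulative Pursuit

In Theorem 4 a single direction of the residual controls every selection, while the other $r-1$ directions point only to correct atoms. We now show that coherence limits the total influence of misleading directions, even when $k\mu\gg1$. The starting point is the trace estimate behind the Welch bound. A related rank estimate was used for uncertainty principles in [16].

**Lemma 5.** *For any index set $A$ and any $\mathbf Z\in\mathbb R^{|A|\times q}$ with orthonormal columns,*

$$\big|\,\|\Phi_A\mathbf Z\|_F^2-q\,\big|\le\mu|A|\sqrt q .$$

*In particular, $\dim\ker\Phi_A\le\mu^2|A|^2$.*

*Proof:* The left side equals $|\langle\Phi_A^T\Phi_A-\mathbf I,\mathbf Z\mathbf Z^T\rangle|$, and the Cauchy–Schwarz inequality applies. For the last claim, let $\mathbf Z$ span the kernel. □

The next lemma allows an additive error, for use in Corollary 9.

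**Lemma 6.** *Let $\mathbf Y=\Phi\mathbf X+\mathbf E$. For any $\Omega$, the weights of RA-CP satisfy $\sum_iw_i\le r$. If $T=\Lambda\setminus\Omega$ has $\operatorname{rank}(\mathbf X_{T,:})=r$ and $b=|\Omega\setminus\Lambda|$, then*

$$\sum_{i\in\Lambda}w_i\ge r-\mu\sqrt r\,(2k+b)-\|\mathbf E\mathbf X_{T,:}^\dagger\|_F^2. \tag{6}$$

*Proof:* Let $W=\{i:w_i>0\}$ and $\mathbf Z=\operatorname{ortho}(\Phi_W^T\mathbf U)$, which has at most $r$ columns. By Lemma 5,

$$\sum_{i\in W}\sigma_i=\|\mathbf U^T\Phi_W\mathbf Z\|_F^2\le\|\Phi_W\mathbf Z\|_F^2\le r+\mu|W|\sqrt r .$$

This is the first claim.

For the second, put $A=\Lambda\cup\Omega$. The residual has the form $\mathbf R=\Phi_A\mathbf D+\mathbf E$ with $\mathbf D_{T,:}=\mathbf X_{T,:}$, so $\mathbf D^T\mathbf D\succeq\mathbf X_{T,:}^T\mathbf X_{T,:}\succ\mathbf 0$. Now take $\mathbf K=(\mathbf D^T\mathbf D)^{-1/2}$ and $\mathbf Z=\mathbf D\mathbf K$, which has $r$ orthonormal columns. Since $\Phi_A\mathbf Z=\mathbf R\mathbf K-\mathbf E\mathbf K$,

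$$\|(\mathbf I-\mathbf U\mathbf U^T)\Phi_A\mathbf Z\|_F\le\|\mathbf E\mathbf K\|_F\le\|\mathbf E\mathbf X_{T,:}^\dagger\|_F .$$

The scores vanish on $\Omega$, so Lemma 5 gives

$$\sum_{i\in\Lambda}\sigma_i=\|\mathbf U^T\Phi_A\|_F^2\ge\|\mathbf U^T\Phi_A\mathbf Z\|_F^2\ge r-\mu(k+b)\sqrt r-\|\mathbf E\mathbf X_{T,:}^\dagger\|_F^2 .$$

Subtracting $k\mu\sqrt r$ proves (6). □

Thus the correct atoms hold a fixed share of the total weight, although a wrong atom may hold the largest weight. The credits turn this share into a bound on the number of mistakes.

**Lemma 7.** *Let $0<\theta\le1/5$. Consider an initial run of iterations of RA-CP, each of which satisfies*

$$\sum_{i\in\Lambda}w_i\ge r\big(1-\theta(2+b/k)\big), \tag{7}$$

*where $b=|\Omega\setminus\Lambda|$ at the start of that iteration. Then none of these iterations aborts, and together they select fewer than $5\theta k$ wrong indices.*

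*Proof:* Every credit stays in $[0,1]$, and a selected index keeps credit one. Regard each update as raising $\mathbf c$ continuously, at velocity $\mathbf w$, for time $\Delta$. Let

$$B=\sum_{i\notin\Lambda}c_i,\qquad C=\sum_{i\in\Lambda}c_i,\qquad x=\theta(2+B/k).$$

Then $b\le B$ and $C\le k$. By (7) and Lemma 6, $\dot C\ge r(1-x)$ and $\dot B\le rx$.

While $B\le5\theta k$ we have $x\le3/5$, so $\mathbf w\ne\mathbf 0$ and $\dot C\ge(1/x-1)\dot B$. If $B$ reached $5\theta k$, strict convexity of the integrand would give

$$C\ge\int_0^{5\theta k}\Big(\frac1{\theta(2+B/k)}-1\Big)\,dB>k\Big(\frac{10}{4+5\theta}-5\theta\Big)\ge k,$$

which is impossible. □

We can now prove the main result.

**Theorem 8 (RA-CP recovery).** *Let $\mathbf X$ be in general position, let $\mathbf Y=\Phi\mathbf X$, and suppose that*

$$\theta:=\frac{k\mu}{\sqrt r}\le\frac15 .$$

*(i) RA-CP stops after fewer than $2k$ iterations and returns $\hat{\mathbf X}$ with $\Phi\hat{\mathbf X}=\mathbf Y$. The support of $\hat{\mathbf X}$ has fewer than $(1+5\theta)k$ elements and omits at most $9k^2\mu^2$ elements of $\Lambda$.*

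*(ii) If $\operatorname{spark}(\Phi)\ge(1+5\theta)k+1$, and in particular if $\operatorname{spark}(\Phi)>2k$, then $\hat{\mathbf X}=\mathbf X$.*

*Proof:* Put $T=\Lambda\setminus\Omega$. If $|T|\le r$, the rows of $\mathbf X_{T,:}$ are independent. Then $\operatorname{range}[\mathbf Y,\Phi_\Omega]=\operatorname{range}(\Phi_{\Lambda\cup\Omega})$, so $\Lambda\subseteq\Gamma$ and the algorithm stops.

Every iteration that is performed therefore has $|T|>r$, and (6) gives (7). By Lemma 7 the algorithm reaches its stopping criterion after at most $k-r$ correct selections and $b<5\theta k$ wrong ones. The returned atoms are independent and lie in $\operatorname{range}(\Phi_{\Lambda\cup\Omega})$, so there are at most $k+b$ of them.

Let $\hat\Lambda=\operatorname{supp}(\hat{\mathbf X})$. The columns of $\mathbf X-\hat{\mathbf X}$ are null vectors of $\Phi$ supported on $\Lambda\cup\hat\Lambda$, which has fewer than $3k$ elements. General position and Lemma 5 give

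$$\min\{r,|\Lambda\setminus\hat\Lambda|\}\le\operatorname{rank}(\mathbf X-\hat{\mathbf X})\le9k^2\mu^2<r .$$

This proves (i).

Under the hypothesis of (ii), any set of at most $k+b+1$ atoms is independent. Hence $\Gamma\subseteq\Lambda\cup\Omega$ and $\Phi_{\Lambda\cup\Omega}$ is injective, which forces $\hat{\mathbf X}=\mathbf X$. □

The simplex example of Section IV shows that exact recovery needs some assumption on the spark. For $r\ge25$ and $N>k$, RA-CP solves the instances constructed in Theorem 4.

This section holds unchanged over $\mathbb C$, with conjugate transposes. For an explicit example, take a prime $n\equiv3\pmod 4$ and keep the $m=(n-1)/2$ rows of the Fourier matrix indexed by the quadratic residues. The Gauss sum gives $\mu\le m^{-1/2}$, and the spark is full by Chebotarev's theorem [17]. RA-CP therefore recovers every $\mathbf X$ in general position with $k\le\sqrt{rm}/5$.

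The final MUSIC step uses exact data, but the selections tolerate noise.

**Corollary 9.** *Let $\mathbf Y=\Phi\mathbf X+\mathbf E$ with $\mathbf X$ in general position, and let $r\le t<k$. Suppose that $\|\mathbf E\|_2^2\le\eta\,\lambda_{\min}(\mathbf X_{T,:}^T\mathbf X_{T,:})$ for all $T\subseteq\Lambda$ with $|T|>t$, and that $k\mu/\sqrt r+\eta/2\le1/5$. Then RA-CP, run without its stopping test, selects all but $t$ elements of $\Lambda$ within $2k$ iterations.*

*Proof:* While $|T|>t$ we have $\|\mathbf E\mathbf X_{T,:}^\dagger\|_F^2\le\eta r$. So (6) implies (7) with $\theta=k\mu/\sqrt r+\eta/2$, and Lemma 7 applies. □

## VI. Optimality of the Square Root

We finally show that any single vector problem can be embedded in a problem of rank $r$ at a cost of about $\sqrt r$ in the product $k\mu$. In this section matrices have rational entries, and coherence refers to their normalized columns.

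**Lemma 10.** *Let $\Psi$ have $n_1$ nonzero columns $\psi_p$ and coherence at most $\mu_1\in(0,1]\cap\mathbb Q$. Let $\mathbf y\neq\mathbf 0$, let $r\ge8$ be a power of two, and put $\mathbf Y=\mathbf y\otimes\mathbf I_r$. In time polynomial in $r$ and the input size, one can sample a dictionary $\Phi$ with $n=n_1r$ columns such that, with probability at least $0.9$:*

*(a) its coherence is at most $8\mu_1\sqrt{(\ln n)/r}$;*

*(b) if $\mathbf y=\Psi\mathbf x$, then $\mathbf Y=\Phi\mathbf X$ for an $\mathbf X$ in general position with support $\operatorname{supp}(\mathbf x)\times\{1,\dots,r\}$;*

*(c) if $\mathbf Y$ has a representation on $K$ columns of $\Phi$, then $\mathbf y$ has one on at most $K/r$ columns of $\Psi$;*

*(d) for every integer $K$, if $\operatorname{spark}(\Psi)>K$, then $\operatorname{spark}(\Phi)>Kr$.*

*Proof:* Let $\Phi$ consist of the blocks $\psi_p\otimes\mathbf B_p$, and let $m$ be its number of rows. Here $\mathbf B_p=\mathbf S_p\mathbf H+\mathbf N_p$, where $\mathbf H$ is an $r\times r$ Hadamard matrix and $\mathbf S_p$ is a diagonal matrix of random signs. The entries of $\mathbf N_p$ are uniform on $\{l\mu_1/(rL):1\le l\le L\}$, with $L=2^{m+4n+r}$. All choices are independent.

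(a) The columns of $\mathbf S_p\mathbf H$ are orthogonal. For $p\ne p'$, the inner product of a column of $\mathbf S_p\mathbf H$ with one of $\mathbf S_{p'}\mathbf H$ is a sum of $r$ independent signs. By Hoeffding's inequality all these sums are at most $\sqrt{8r\ln n}$ in modulus, except with probability $n^{-2}$. The perturbations change inner products by at most $3\mu_1$ and leave squared norms at least $r/2$. So the coherence is at most $2\mu_1(\sqrt{8r\ln n}+3)/r$, which gives (a).

For the other claims, regard the following as polynomials in the entries of the $\mathbf B_p$: all minors of $[\Phi,\mathbf Y]$, and all $r\times r$ minors of the matrix obtained by stacking the adjugates of the $\mathbf B_p$. There are at most $2^{m+n+r+1}$ of them, each of degree at most $n^2$. By the Schwartz–Zippel lemma, except with probability $2n^28^{-n}$, those that vanish at the sampled point vanish identically. Assume that this holds.

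(b) Any $r$ rows of the stacked adjugates can be made distinct signed coordinate vectors by choosing the $\mathbf B_p$ to be permutation matrices. They are therefore independent at the sampled point. In particular each $\mathbf B_p$ is invertible, and the matrix $\mathbf X$ with row blocks $x_p\mathbf B_p^{-1}$ has the required properties.

(c) Choose a minimal set $S$ of columns that represents $\mathbf Y$, with $|S|\le K$. Then $\Phi_S$ is injective and $\mathbf Y=\Phi_S\mathbf W$, where no row of $\mathbf W$ is zero. The minors of $[\Phi_S,\mathbf Y]$ of order $|S|+1$ vanish at the sampled point, and hence identically. So $\mathbf Y=\Phi_S\mathbf W$ persists near that point, with $\mathbf W=\Phi_S^\dagger\mathbf Y$ varying smoothly.

For $(p,l)\in S$, differentiate this identity with respect to column $l$ of $\mathbf B_p$, in any direction $\mathbf z\in\mathbb R^r$:

$$(\psi_p\otimes\mathbf z)\,\mathbf W_{(p,l),:}=-\Phi_S\dot{\mathbf W}.$$

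Thus $\psi_p\otimes\mathbf z\in\operatorname{range}(\Phi_S)$. It follows that $\operatorname{range}(\Phi_S)=\mathcal V\otimes\mathbb R^r$, where $\mathcal V$ is the span of the $\psi_p$ occurring in $S$. Hence $\mathbf y\in\mathcal V$ and $\dim\mathcal V=|S|/r$.

(d) List any set of at most $Kr$ columns block by block, and set the corresponding columns of the $\mathbf B_p$ equal to $\mathbf e_1,\dots,\mathbf e_r$ cyclically. Each $\mathbf e_l$ is paired with at most $K$ of the $\psi_p$, without repetition. The chosen columns are independent for this assignment, and therefore at the sampled point. □

We use the following form of the hardness of set cover [18], [19]. For every constant $C\geq 1$, given $\mathbf A\in\{0,1\}^{m_0\times n_0}$ and $k_0\le n_0$, it is NP-hard to distinguish two cases:

- some $k_0$ columns of $\mathbf A$ sum to $\mathbf 1$;
- no set of at most $Ck_0$ columns covers all the rows.

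Hardness under coherence constraints for a single vector was studied in [20].

**Theorem 11 (Hardness above the square root).** *Fix $\epsilon>0$. Consider inputs $(\Phi,\mathbf Y,k)$ such that $\mathbf Y=\Phi\mathbf X$ for some $\mathbf X$ in general position with $k$ nonzero rows, and $k\mu\le r^{1/2+\epsilon}$.*

*(i) Fix $C\ge1$ and a rational $\alpha>1$. Suppose that a randomized polynomial time algorithm finds a representation of $\mathbf Y$ on at most $Ck$ atoms, with probability at least $2/3$, for all such inputs with $r^\alpha\le k\le2r^\alpha$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(ii) Suppose that a randomized polynomial time algorithm recovers $\mathbf X$, with probability at least $2/3$, for all such inputs with $\operatorname{spark}(\Phi)>2k$. Then every $k_1$-sparse vector can be recovered in randomized polynomial time in every dictionary of spark greater than $2k_1$, whatever its coherence.*

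*Proof:* (i) Given a set cover instance, let $r$ be the least power of two above $(m_0+n_0)^c$, where $c$ is a large constant depending on $\epsilon$ and $\alpha$. Put $D=\lceil r^{\alpha-1}/k_0\rceil\ge2$. Define $\mathbf y=(\mathbf 1,\mathbf 0)$ and

$$\psi_{i,d}=\big(\mathbf A_i,\ m_0\,\mathbf e_i\otimes(D\mathbf e_d-\mathbf 1)\big),\qquad i\le n_0,\ d\le D.$$

The squared norms are at least $m_0^2D(D-1)$, and distinct columns have inner product at most $m_0^2D$ in modulus. So we may take $\mu_1=1/(D-1)$.

In any representation of $\mathbf y$, the coefficient of $\psi_{i,d}$ does not depend on $d$. Hence in the first case $\mathbf y$ has a representation with exactly $Dk_0$ nonzero coefficients. In the second case it has none with at most $CDk_0$.

Apply Lemma 10 and set $k=Dk_0r\in[r^\alpha,2r^\alpha]$. By (a),

$$k\mu\le16k_0\sqrt{r\ln n}\le r^{1/2+\epsilon}$$

when $c$ is large enough. Run the algorithm within its time bound, and accept if it outputs a valid representation on at most $Ck$ atoms. By (b) we accept with probability at least $0.6$ in the first case. By (c) we accept with probability at most $0.1$ in the second.

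(ii) We may try each possible support size, so assume that it is exactly $k_1\geq 1$. Apply Lemma 10 to the given dictionary, with $\mu_1=1$ and with $r$ a sufficiently large polynomial in $n_1$. By (a), (b) and (d), the lifted input with $k=k_1r$ meets the hypotheses. The support of $\mathbf X$ reveals that of $\mathbf x$, and the answer can be verified. □

## VII. Conclusion

In an incoherent dictionary, rank $r$ multiplies the sparsity that can be handled efficiently by a factor of order $\sqrt r$, provided that the nonzero rows are in general position. RA-OMP and RA-ORMP realize only a factor of about $2r/(r+1)$, because one direction of the residual can control their selections. Accumulating the same scores removes this weakness.

Three gaps remain. We do not claim that the constant $1/5$ is optimal. For even $r$ and odd $k$, Theorem 4 establishes failure only from $\mu=1/k$ onwards. Under the promise $\operatorname{spark}(\Phi)>2k$, Theorem 11 gives a reduction from single vector recovery, which is weaker than NP-hardness.
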